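# Shuffle-Private Linear Contextual Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcelon, Chaudhuri, Perchet and Pirotta proposed a shuffle-model algorithm for linear contextual bandits that is both locally and jointly private and has regret $\widetilde O(dT^{2/3}/\varepsilon^{1/3})$. We give a short proof of their general privacy/regret trade-off. The only probabilistic tool we import is the bounded differences inequality. For regret, we show that the determinant tested by the algorithm directly bounds its sum of squared confidence widths, although the private design matrices are not monotone. For privacy, we write down the likelihood ratio of one batch and bound its fluctuations.

## 1 Introduction

In a linear contextual bandit, user $t\in[T]$ arrives with features $(x_{t,a})_{a\in[K]}\subset\mathbb R^d$, is assigned an action $a_t$, and obtains a reward whose mean is linear in $x_{t,a_t}$. Features and rewards are both sensitive. For privacy purposes, a user is a record consisting of the features and one reward per action. Two sequences of users are *$t$-neighbors* if they differ only in record $t$. An output $O$ is $(\varepsilon,\delta_0)$-*DP* if, for all neighbors $U,U'$ and events $E$,
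$$\mathbb P(O(U)\in E)\le e^{\varepsilon}\,\mathbb P(O(U')\in E)+\delta_0. \tag{1}$$
Two variants are used for bandits, depending on whether the learner is trusted.

**Definition 1 (Joint DP).** An algorithm is $(\varepsilon,\delta_0)$-JDP if, for every $t$, the actions $O=(a_i)_{i\ne t}$ satisfy (1) for all $t$-neighbors.

**Definition 2 (Local DP).** An algorithm is $\varepsilon_0$-LDP if changing a user's record changes the probability of any event concerning that user's message by a factor of at most $e^{\varepsilon_0}$.

Private versions of LinUCB have regret $\widetilde O(\sqrt{T/\varepsilon})$ under JDP (Shariff and Sheffet, 2018) and $\widetilde O(T^{3/4}/\sqrt{\varepsilon_0})$ under approximate LDP (Zheng et al., 2020). Garcelon et al. (2021) interpolate between these rates by placing a shuffler between the users and the learner. Their algorithm, SBLB, updates its model when the determinant of a noisy design matrix has grown by a constant factor. Their main result (Theorem 10, with Corollaries 7 and 8) bounds its regret in terms of both privacy levels.

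That analysis uses the rare-switching lemma of Abbasi-Yadkori et al. (2011), which needs increasing design matrices. Chowdhury and Zhou (2022) observed that noise destroys this property. They removed the determinant test and obtained regret $\widetilde O(T^{3/5})$, by what is, to our knowledge, the simplest existing route to such a trade-off. Tenenbaum et al. (2023) extend their analysis to several shufflers. Sarmasarkar (2026) and Zhou (2026a) replace the determinant test by a spectral one. These works leave a natural question:

*Can the trade-off be proved from first principles, with the determinant test left in place?*

### 1.1 Our Contributions

We give such a proof. It rests on three observations, whose effect is summarized in Table 1.

- **The reward noise needs no separate theory.** It is smaller than the privacy noise, so one scalar tail bound handles both.
- **The test bounds the widths directly.** Relative to the matrix of the last update, the new noise has small Frobenius norm and small trace. It therefore changes the determinant by only a constant factor. Then $\det(I+A)\ge\operatorname{tr}A$ shows that the squared widths sum to $O(1)$ for as long as the test does not fire.
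- **The privacy loss is explicit.** It is a sum of Lipschitz functions of averages of independent signs.

| Step | Chowdhury and Zhou (2022) | This paper |
|---|---|---|
| Noise matrix | Operator norm of random matrices | Entrywise bound |
| Confidence set | Self-normalized martingale theorem | Triangle inequality |
| Sum of widths | Noiseless auxiliary matrices, norm comparison lemma, elliptical potential lemma | One determinant estimate |
| Shuffle privacy | Imported amplification or vector summation theorem | Direct likelihood ratio |

*Table 1: Ingredients of the two analyses.*

Several ideas we use are not ours. Absorbing noise into the regularizer is due to Shariff and Sheffet (2018). Accounting for widths through one trace per block appears in Zhou (2026b), whose algorithm uses a trace test and enforces monotonicity. Hiding a user among uniformly random reports comes from Cheu et al. (2019) and Balle et al. (2019), and Chen et al. (2022) study the privacy of closely related sums of biased bits. Treating the privacy loss as a sub-Gaussian variable is the viewpoint of Dwork and Rothblum (2016). Tenenbaum et al. (2021) and Chowdhury and Zhou (2022) already charge each user for only one batch.

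## 2 Preliminaries

Write $x_t=x_{t,a_t}$. In the regret analysis, the features may depend arbitrarily on the past.

**Assumption 3.** For known $L$ and $S$, we have $\|x_{t,a}\|\le L$ and $\|\theta^\star\|\le S$. Whichever action is played, the reward $r_t$ lies in $[0,1]$ and has conditional mean $\langle x_t,\theta^\star\rangle$.

The regret is $R_T=\sum_t\max_a\langle x_{t,a}-x_t,\theta^\star\rangle$, and each summand is at most $1$. We rescale so that $L=1$. For general $L$, read $LS$ in place of $S$.

We use the following inequality of Hoeffding (1963) and McDiarmid (1989).

**Bounded differences.** Let $\Phi$ be a function of independent random variables, where changing the $i$-th variable changes $\Phi$ by at most $c_i$. Put $v=\frac14\sum_i c_i^2$. Then, for $u\in\mathbb R$ and $\gamma>0$,
$$\mathbb E\,e^{u(\Phi-\mathbb E\Phi)}\le e^{u^2v/2},\qquad \mathbb P\big(\Phi-\mathbb E\Phi>\sqrt{2v\gamma}\big)\le e^{-\gamma}. \tag{2}$$

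### 2.1 The Shuffle Model

Each user receives the current model, chooses an action locally, and sends a randomized message to the shuffler. After every batch of $\ell$ users, the shuffler releases aggregate statistics to the learner and discards the messages. An adversary may observe **(a)** a user's message, **(b)** the entire sequence of releases, or **(c)** the published models and the other users' actions.

## 3 SBLB with a Fixed-Batch Shuffler

The inputs are a local privacy level $\varepsilon_0>0$, an integer $m\ge1$, a batch length $\ell$, a switching parameter $\eta>0$ and a failure probability $\delta\in(0,1)$. Set
$$D=\frac{d(d+3)}2,\qquad n=mD,\qquad p=\frac{2}{e^{\varepsilon_0/n}+1},\qquad q=1-p=\tanh\frac{\varepsilon_0}{2n}.$$
This $p$ is the parameter of Garcelon et al. We keep their privatizer, shuffler, action rule and determinant test. We replace their time-varying regularizer and confidence radius by the constants $3\rho$ and $\beta$, where
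$$\kappa=\frac1q,\qquad \iota=\log\frac{6d^2T^2}{\delta},\qquad \rho=2d\kappa\sqrt{T\iota},\qquad \beta=(1+4S)\sqrt{\rho/2}. \tag{3}$$

### 3.1 Algorithmic Design

**① Action selection.** Let $s$ be the time of the last update, initially $0$. User $t$ plays
$$a_t\in\arg\max_a\ \langle x_{t,a},\widetilde\theta_s\rangle+\beta\|x_{t,a}\|_{\widetilde V_s^{-1}}.$$
If $\widetilde V_s$ is not positive definite, the user plays action $1$.

**② Privatizer and shuffler.** Let $z_t\in[-1,1]^D$ list the entries of $r_tx_t$ and the upper triangle of $x_tx_t^\top$. For each entry, the user sends $m$ independent random signs whose average has mean $q$ times that entry (App. A). Dividing these averages by $q$ gives an unbiased estimate $\widehat z_t$ of $z_t$. We view it as a vector $\widehat y_t$ and a symmetric matrix $\widehat X_t$. For each entry, the shuffler releases the sum of all corresponding signs in the batch.

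**③ Model estimation.** Define
$$\widetilde V_t=3\rho I+\sum_{i\le t}\widehat X_i,\qquad \widetilde\theta_t=\widetilde V_t^{-1}\sum_{i\le t}\widehat y_i.$$
The learner knows both sums whenever $t$ is a multiple of $\ell$. At such times it sets $s\leftarrow t$ if $\det\widetilde V_t\ge(1+\eta)\det\widetilde V_s$.

## 4 Analysis

Statements not proved in this section are proved in App. B.

### 4.1 Privacy Analysis

**(a) Between the user and the shuffler.** Each of the $n$ independent signs takes either value with probability between $(1-q)/2$ and $(1+q)/2$. Since $\big(\frac{1+q}{1-q}\big)^n=e^{\varepsilon_0}$, we obtain the following.

**Proposition 4.** SBLB is $\varepsilon_0$-LDP.

**(b) Between the shuffler and the learner.**

**Theorem 5.** Let $\varepsilon,\delta_0\in(0,1)$ and $\gamma=\log(2n/\delta_0)$. The entire sequence of releases is $(\varepsilon,\delta_0)$-DP whenever
$$\ell\ \ge\ \ell_0:=\frac{2\gamma}{p^2}+\frac{64\,m^2q^2\gamma}{p^5\varepsilon^2}.$$

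**(c) Between the learner and the users.** The models are functions of the releases, and each action is a function of a model and that user's own features. Theorem 5 therefore gives the following.

**Proposition 6.** If $\ell\ge\ell_0$, SBLB is $(\varepsilon,\delta_0)$-JDP.

### 4.2 Regret Analysis

In this section $\widetilde O$ hides logarithms and the constants $S,\eta$, but no powers of $d$ or $m$. We first state the two tunings considered by Garcelon et al., both with $m=1$.

**Corollary 7 (Favoring local privacy).** For any $\varepsilon_0>0$, SBLB with $\ell=1$ is $\varepsilon_0$-LDP and, with probability at least $1-\delta$,
$$R_T=\widetilde O\Big(d^2T^{3/4}\sqrt{\tfrac{e^{\varepsilon_0}+1}{e^{\varepsilon_0}-1}}\Big).$$
If $\varepsilon_0<1$, taking $\ell=\lceil\ell_0\rceil$ with $\varepsilon=\varepsilon_0^{3/2}T^{-1/4}$ gives the same bound together with $(\varepsilon,\delta_0)$-JDP.

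**Corollary 8 (Favoring regret).** Let $\varepsilon\le1/(27T^{1/4})$. Choose $\varepsilon_0$ so that $q=\varepsilon^{2/3}T^{1/6}$, and take $\ell=\lceil\ell_0\rceil$. Then SBLB is $(\varepsilon,\delta_0)$-JDP and $6d^2\varepsilon^{2/3}T^{1/6}$-LDP. With probability at least $1-\delta$,
$$R_T=\widetilde O\big(dT^{2/3}/\varepsilon^{1/3}\big).$$

#### 4.2.1 Structure of the Proof

The noise enters through
$$H_{s,t}=\sum_{s<i\le t}(\widehat X_i-x_ix_i^\top),\qquad h_t=\sum_{i\le t}(\widehat y_i-x_ix_i^\top\theta^\star).$$

**Lemma 9 (Noise).** With probability at least $1-\delta$, for all $0\le s\le t\le T$,
$$\|H_{s,t}\|_F\le\rho,\qquad \|h_t\|\le\rho,\qquad 2\rho I\preceq\widetilde V_t\preceq(4\rho+T)I,\qquad |\operatorname{tr}(\widetilde V_s^{-1}H_{s,t})|\le\tfrac34.$$

The rest of the regret analysis is deterministic.

**Lemma 10 (Confidence and widths).** On the event of Lemma 9, for all $0\le s\le t\le T$,
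$$\text{(i)}\quad\|\widetilde\theta_s-\theta^\star\|_{\widetilde V_s}\le\beta,\qquad\qquad \text{(ii)}\quad\sum_{s<i\le t}\|x_i\|^2_{\widetilde V_s^{-1}}\le5\,\frac{\det\widetilde V_t}{\det\widetilde V_s}.$$

The ratio in (ii) is exactly what the algorithm tests. Summing over updates gives the main theorem.

**Theorem 11.** Let $M=1+d\log(2T)/\log(1+\eta)$. For every $\varepsilon_0$, $m$, $\ell$ and $T$, with probability at least $1-\delta$,
$$R_T\le5(1+4S)\sqrt{(1+\eta)\,dM\kappa}\;\iota^{1/4}\,T^{3/4}+M\min(\ell,T). \tag{4}$$
Suppose moreover that $q\le1/4$, as is the case for every $\varepsilon_0\in(0,1)$. Let $\varepsilon,\delta_0\in(0,1)$ and $\ell=\lceil\ell_0\rceil$. Then SBLB is $\varepsilon_0$-LDP and $(\varepsilon,\delta_0)$-JDP, and (4) gives
$$R_T=\widetilde O\left(\frac{d\,T^{3/4}}{\sqrt{1-p}}+\frac d{p^2}+\frac{md\sqrt T\,(1-p)}{\varepsilon}\right). \tag{5}$$

**Remark 1 (Relation to the original statement).** Theorem 10 of Garcelon et al. has two cases, each retaining one of the last two terms of (5), with the larger coefficients $md^{5/2}$ and $md^{9/2}$. Thus (5) covers both cases throughout their parameter range. Two points about constants deserve mention.

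- Their printed right-hand side tends to $0$ as a free regularization parameter $\lambda$ tends to infinity. This cannot hold literally, since the first batch is played without feedback. We read $\lambda$ as a constant. We do not reproduce their numerical and logarithmic factors, or the factor $\lambda^{-1/2}=T^{-1/4}$ on the secondary term of their Corollary 8.
- Their leading coefficient is printed as $S+md$, while ours is $(1+S)d$. Ours is of no larger order for fixed $S$, which is how they summarize their result. For completeness, App. C shows that the same proof with another privatizer gives the coefficient $1+S$ throughout the range of their theorem.

**Remark 2.** If $m=1$ and $q=\varepsilon^{4/5}T^{3/10}\le1/4$, substituting $\ell=\lceil\ell_0\rceil$ directly into (4) gives $\widetilde O(dT^{3/5}/\varepsilon^{2/5})$. In this range of $\varepsilon$, SBLB itself therefore attains the $T^{3/5}$ rate of Chowdhury and Zhou (2022).

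## 5 Conclusion

The guarantees of SBLB follow from scalar concentration and one determinant estimate. Monotonicity of the design matrices is unnecessary because the regularizer dominates the Frobenius norm of the noise, and the first-order effect of the noise on the log-determinant is a martingale. We do not know whether the determinant test remains sound when the regularizer is only as large as the operator norm of the random noise.

# Appendix

## A Local Privatizer

The privatizer of Garcelon et al. encodes an entry $\zeta\in[-1,1]$ in $m$ bits. Bit $j$ equals $1$ with probability $m(\zeta+1)/2-j+1$, clipped to $[0,1]$, so at most one of these bits is random. Each bit is then independently replaced by a fair bit with probability $p$.

Written as signs, the message consists of $n$ independent variables with means $q\mu_1,\dots,q\mu_n$, where $|\mu_k|\le1$. The $m$ values $\mu_k$ attached to $\zeta$ are nondecreasing in $\zeta$ and sum to $m\zeta$. Since $\|z\|^2\le2$, any two inputs satisfy
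$$\sum_k(\mu_k-\mu_k')^2\le m^2\|z-z'\|^2\le8m^2. \tag{6}$$
Given $z$, the entries of $\widehat z$ are independent, unbiased and contained in $[-\kappa,\kappa]$. By (2),
$$\mathbb E\big[e^{\langle w,\widehat z-z\rangle}\mid z\big]\le e^{\kappa^2\|w\|^2/2}\qquad\text{for all }w\in\mathbb R^D. \tag{7}$$

## B Proofs

### B.1 Proof of Lemma 9

Let $\xi_i$ be $\widehat z_i$ minus its conditional mean given the past and $x_i$. The entries of $H_{s,t}$ are coordinates of $\sum_{s<i\le t}\xi_i$, and those of $h_t$ are coordinates of $\sum_{i\le t}\xi_i$.

As $r_i$ ranges over $[0,1]$, the quantity $\langle w,z_i\rangle$ varies by at most $\|w\|$. Apply (7), and then (2) to the single variable $r_i$. Since $\kappa\ge1$,
$$\mathbb E\big[e^{\langle w,\xi_i\rangle}\mid\text{past},x_i\big]\le e^{(\kappa^2+1/4)\|w\|^2/2}\le e^{\kappa^2\|w\|^2}.$$
Iterating this bound and applying Markov's inequality gives, for every $w$ determined by the first $s$ rounds,
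$$\mathbb P\Big(\Big|\sum_{s<i\le t}\langle w,\xi_i\rangle\Big|>\frac\rho d\|w\|\Big)\le2\exp\Big(-\frac{\rho^2}{4d^2\kappa^2T}\Big)=2e^{-\iota}.$$

For each pair $s<t$, use this with the $D$ coordinate vectors and with the vector $w_s$ representing the functional $H\mapsto\operatorname{tr}(\widetilde V_s^{-1}H)$. Take $w_s=0$ if $\widetilde V_s$ is singular. There are at most $(D+1)T^2\le3d^2T^2$ events, so with probability at least $1-\delta$ none occurs.

In that case every entry of $H_{s,t}$ and $h_t$ has magnitude at most $\rho/d$, which gives the first two claims. The third follows from $\widetilde V_t=3\rho I+\sum_{i\le t}x_ix_i^\top+H_{0,t}$. Finally, $\|w_s\|\le\sqrt2\,\|\widetilde V_s^{-1}\|_F\le\sqrt{2d}/(2\rho)$, so the trace has magnitude at most $1/\sqrt{2d}\le3/4$. ∎

### B.2 Proof of Lemma 10

(i) The vector
$$\widetilde V_s(\widetilde\theta_s-\theta^\star)=h_s-H_{0,s}\theta^\star-3\rho\,\theta^\star$$
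has Euclidean norm at most $(1+4S)\rho$. Its $\widetilde V_s^{-1}$-norm is therefore at most $(1+4S)\rho/\sqrt{2\rho}=\beta$.

(ii) Put
$$A=\widetilde V_s^{-1/2}\Big(\sum_{s<i\le t}x_ix_i^\top\Big)\widetilde V_s^{-1/2}\succeq0,\qquad N=\widetilde V_s^{-1/2}H_{s,t}\widetilde V_s^{-1/2}.$$
The sum to be bounded is $\operatorname{tr}A$. By Lemma 9, $\|N\|_F\le1/2$ and $|\operatorname{tr}N|\le3/4$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\log\det(I+N)\ge\operatorname{tr}N-\|N\|_F^2\ge-1.$$
The matrix $A'=(I+N)^{-1/2}A(I+N)^{-1/2}$ is positive semidefinite, and $\operatorname{tr}A'\ge\frac23\operatorname{tr}A$ because $I+N\preceq\frac32I$. Hence
$$\frac{\det\widetilde V_t}{\det\widetilde V_s}=\det(I+N+A)=\det(I+N)\det(I+A')\ge\frac{\operatorname{tr}A'}{e}\ge\frac{\operatorname{tr}A}5.\qquad∎$$

### B.3 Proof of Theorem 5

The user whose record changes belongs to a single batch. Earlier releases have the same law under both inputs. Later releases are generated from the preceding releases and unchanged records. It therefore suffices to prove (1) for this batch, conditionally on the earlier releases. Its model is then fixed, so all its signs are independent.

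**The likelihood ratio.** A sign of mean $q\mu$ can be generated as a fair sign with probability $p$, and as a sign of mean $\mu$ otherwise. Call it *blank* in the first case. For all the other users, reveal which signs are blank and the values of the remaining signs. This information has the same law under both inputs, and we condition on it.

For each position $k\le n$, pool the changed user's sign with the blank signs at that position. Let $N_k$ be the size of the pool and $Y_k$ its average. The $Y_k$ are independent and determine the release.

Relative to fair signs, pool $k$ has density $1+q\mu_ky_1$, where $y_1$ is the changed user's sign. Averaging over permutations of the pool shows that $Y_k$ has density $1+q\mu_kY_k$ relative to its law under fair signs. The log-likelihood ratio between the two inputs is thus
$$\Lambda=\sum_k\log\frac{1+q\mu_kY_k}{1+q\mu_k'Y_k}.$$
For (1), it is enough to show that $\mathbb P(\Lambda>\varepsilon)\le\delta_0$ under the first input.

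**Its fluctuations.** We have $N_k\sim1+\mathrm{Bin}(\ell-1,p)$ and $\ell\ge2\gamma/p^2$. By (2), all $N_k$ are at least $p\ell/2$, except with probability $ne^{-\gamma}=\delta_0/2$. Fix revealed information for which this holds.

The derivative of $\Lambda$ in $Y_k$ is
$$\frac{q(\mu_k-\mu_k')}{(1+q\mu_kY_k)(1+q\mu_k'Y_k)}.$$
Flipping one sign in pool $k$ therefore changes $\Lambda$ by at most $2q|\mu_k-\mu_k'|/(p^2N_k)$. By (6), inequality (2) applies with
$$v=\sum_k\frac{q^2(\mu_k-\mu_k')^2}{p^4N_k}\le\frac{16m^2q^2}{p^5\ell}\le\frac{\varepsilon^2}{4\gamma}. \tag{8}$$
Since $e^{-\Lambda}$ is a likelihood ratio, $\mathbb Ee^{-\Lambda}=1$. Taking $u=-1$ in (2) gives $\mathbb E\Lambda\le v/2$. So, except with probability $e^{-\gamma}\le\delta_0/2$,
$$\Lambda\le\frac v2+\sqrt{2v\gamma}\le\frac{\varepsilon^2}{8\log2}+\frac\varepsilon{\sqrt2}\le\varepsilon.\qquad∎$$

### B.4 Proof of Theorem 11

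Work on the event of Lemma 9. Call an *epoch* a maximal set of rounds sharing the same last update time $s$. Each update multiplies the determinant by at least $1+\eta$. Since $\rho\ge1$,
$$\frac{\det\widetilde V_t}{\det\widetilde V_0}\le\Big(\frac{4\rho+T}{3\rho}\Big)^d\le(2T)^d.$$
There are therefore at most $M$ epochs.

Discard the last batch of each epoch, which may be incomplete. This costs at most $M\min(\ell,T)$ in regret. What remains of an epoch is either empty or an interval $(s,t]$ at whose end the test did not fire. By Lemma 10(ii),
$$\sum_{s<i\le t}\|x_i\|^2_{\widetilde V_s^{-1}}\le5(1+\eta).$$
For a round $i$ in this interval, Lemma 10(i) and the action rule give
$$\max_a\langle x_{i,a},\theta^\star\rangle\le\langle x_i,\widetilde\theta_s\rangle+\beta\|x_i\|_{\widetilde V_s^{-1}}\le\langle x_i,\theta^\star\rangle+2\beta\|x_i\|_{\widetilde V_s^{-1}}.$$
Cauchy–Schwarz over all retained rounds yields
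$$R_T\le2\beta\sqrt{5(1+\eta)MT}+M\min(\ell,T),$$
and substituting (3) gives (4).

For the second part, note that $\varepsilon_0<1$ implies $q\le\varepsilon_0/(2n)\le1/4$. Privacy follows from Propositions 4 and 6. Using $\min(b,T)\le\sqrt{bT}$ on the second term of $\ell_0$,
$$\min(\lceil\ell_0\rceil,T)\le1+\frac{2\gamma}{p^2}+\frac{8mq\sqrt{T\gamma}}{p^{5/2}\varepsilon}. \tag{9}$$
As $p\ge3/4$, this gives (5). ∎

### B.5 Proof of the Corollaries

Here $m=1$, so $n\le2d^2$.

For Corollary 7, concavity of $\tanh$ gives $q\ge\tanh(\varepsilon_0/2)/n$. Substituting in (4) proves the first claim. For the second, $q\le\varepsilon_0$ shows that the last term of (5) is at most $dT^{3/4}/\sqrt{\varepsilon_0}$.

For Corollary 8, we have $q\le1/9$. The first and last terms of (5) both equal $dT^{2/3}/\varepsilon^{1/3}$, and the middle term is $O(d)$. Finally,
$$\varepsilon_0=n\log(1+2q/p)\le2nq/p\le6d^2q.\qquad∎$$

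## C Regret with a Different Privatizer

This appendix is needed only to recover the printed joint dependence on $S$ and $d$ (Remark 1). Let $\varepsilon_0<1$. Put $q_1=\tanh(\varepsilon_0/2)\in[\varepsilon_0/3,\varepsilon_0/2]$ and $p_1=1-q_1\ge1/2$.

The user now sends one vector $Y\in\mathbb R^D$ with density $1+q_1f_z$ relative to the standard Gaussian law, where
$$f_z(y)=\frac{\|z\|}{\sqrt2}\operatorname{sign}\langle y,z\rangle\in[-1,1].$$
This is a Gaussian form of the hemisphere mechanism of Duchi, Jordan and Wainwright (*Local privacy and statistical minimax rates*, FOCS 2013). It is $\varepsilon_0$-LDP because $(1+q_1)/(1-q_1)=e^{\varepsilon_0}$. The shuffler releases batch sums, and the learner uses $\widehat z=\sqrt\pi\,Y/q_1$. This is unbiased, since a standard Gaussian has mean absolute value $\sqrt{2/\pi}$.

**Regret.** Jensen's inequality, the AM–GM inequality and the oddness of $f_z$ give
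$$\mathbb Ee^{\langle w,Y-\mathbb EY\rangle}\le\mathbb Ee^{\langle w,Y\rangle}\,\mathbb Ee^{-\langle w,Y\rangle}\le\big(\mathbb E\cosh\langle w,Y\rangle\big)^2=e^{\|w\|^2}.$$
Thus (7) holds with $\kappa=8/\varepsilon_0\ge\sqrt{2\pi}/q_1$. The proof of (4) used the privatizer only through (7) and $\kappa\ge1$. So (4) holds when this $\kappa$ is used in (3).

**Privacy.** In App. B.3, let a blank be a standard Gaussian vector. Since $1+q_1f_z=p_1+q_1(1+f_z)$, each other message is blank with probability $p_1$. There is a single pool, of size $N_1$, which we reveal as a multiset. Averaging over permutations gives
$$\Lambda=\log(1+q_1\bar f_z)-\log(1+q_1\bar f_{z'}),$$
where bars denote averages over the pool. Replacing one vector changes $\Lambda$ by at most $4q_1/(p_1N_1)$. Hence $v\le8q_1^2/(p_1^3\ell)$ when $N_1\ge p_1\ell/2$. So (8), Theorem 5 and (9) hold with $(m,n,p,q)$ replaced by $(1,1,p_1,q_1)$.

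The original parameters satisfy $d^2q\le\varepsilon_0\le6md^2q$. Substituting in (4) and (9), we obtain an $\varepsilon_0$-LDP, $(\varepsilon,\delta_0)$-JDP algorithm for which, with probability at least $1-\delta$,
$$R_T=\widetilde O\left(\frac{(1+S)\,T^{3/4}}{\sqrt{1-p}}+d+\frac{md^3\sqrt T\,(1-p)}{\varepsilon}\right).$$
Here $\widetilde O$ hides only logarithms and the dependence on $\eta$. ∎
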